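# Subexponential algorithms and ETH lower bounds for ℓ-diversity clustering on the line

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $C$ be a set of $n$ points on the line, where each point $u$ has a color $col(u)$ from a set $Q$ of $m$ colors, and let $\ell$ be a positive integer. Points may share a position. A *cluster* is a set of at least $\ell$ points with pairwise different colors, and an *ℓ-diversity clustering* is a partition of $C$ into clusters. The *min-max* version of the problem minimizes the largest diameter of a cluster, and the *min-sum* version minimizes the sum of the diameters.

The problem comes from privacy-preserving data publication. For general metrics, Li, Yi and Zhang [5] gave a polynomial-time algorithm that approximates the min-max version within ratio 2. For the radius objective they also proved that smaller ratios are NP-hard. Ghinita et al. [3] solved a related problem on the line by dynamic programming. Akagi and Nakano [1] solved the min-max version on the line in $O(2^m(n/m+1)^m)$ time and stated the same bound for the min-sum version. This bound is exponential in $n$ when $m=\Theta(n)$.

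In this paper we study how far it can be improved. For all $m$ and $\ell$, we solve both versions exactly in $2^{O(\sqrt n\log n)}$ time. We also approximate the min-max version within any fixed ratio above 1 in $2^{O(\sqrt n)}$ time. Under the Exponential Time Hypothesis (ETH), the second bound is optimal, up to a constant factor in the exponent, for every ratio strictly between 1 and 2.

We also find how the exponent depends on $\ell$. For a fixed rational $0<\gamma<1$, a *γ-instance* is one with $n^\gamma/4\le\ell\le4n^\gamma$. The table gives our bounds for γ-instances. An entry $2^{\Theta(g)}$ means that $2^{O(g)}$ time suffices and that $2^{o(g)}$ time is impossible under ETH.

| | $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| min-max, fixed ratio in $(1,2)$ | $2^{\Theta(n^\gamma\log n)}$ | $2^{\Theta(\sqrt n)}$ | $2^{\Theta(n^{1-\gamma})}$ |
| exact, either version | $2^{\Theta(n^\gamma\log n)}$ | $2^{O(\sqrt n\log n)}$, not $2^{o(\sqrt n)}$ | $2^{\Theta(n^{1-\gamma}\log n)}$ |

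The lower bounds in the first column hold even for $m=\ell+1$. So under ETH the exponent in [1] has the right order for $m=\Theta(n^\gamma)$ with $\gamma<1/2$, whereas for $\gamma>1/2$ it can be reduced by a polynomial factor. The last column separates exact from approximate clustering. One entry, exact clustering at $\gamma=1/2$, retains a factor $\log n$ gap in the exponent.

Section 2 presents the algorithms, Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Our algorithms

Coordinates are rational, and running times omit factors polynomial in the input length. Number the points $1,\dots,n$ from left to right, breaking ties arbitrarily. Comparisons between points refer to these numbers.

The first lemma strengthens the monotonicity and size lemmas of [1].

**Lemma 1.** In either version, a feasible instance has an optimal solution $(\mathcal C_1,\dots,\mathcal C_k)$ and intervals $[a_j,b_j]\supseteq\mathcal C_j$ with the following properties.

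(a) $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$, and the maximum (respectively, the sum) of the lengths is the optimal cost.

(b) Every cluster has at most $2\ell-1$ points.

(c) If $u\in\mathcal C_j$, $v\in\mathcal C_{j'}$, $j<j'$ and $v<u$, then $col(u)\ne col(v)$. Moreover, $col(v)$ occurs in $\mathcal C_j$ or $col(u)$ occurs in $\mathcal C_{j'}$.

**Proof.** Among the optimal solutions with the most clusters, take one minimizing the sum of squared diameters. Suppose two of its clusters span $[a,b]$ and $[a',b']$ with $a<a'$ and $b'<b$. We repartition them into a first cluster within $[a,b']$ and a second within $[a',b]$.

For each of their $s$ common colors, give the left point to the first cluster and the right point to the second. There remain $p$ outer and $p'$ inner points, all of different colors. Give the $q$ remaining outer points left of $a'$ to the first cluster, together with $\min(p',p-q)$ inner points. Give the rest to the second. Each new cluster has at least $s+\min(p,p')\ge\ell$ points. Neither cost grows and the sum of squares drops, a contradiction. So the spans can be ordered as in (a).

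Fix these intervals. Among the clusterings with $\mathcal C_j\subseteq[a_j,b_j]$ for all $j$, take one maximizing $\sum_j\sum_{u\in\mathcal C_j}ju$. It is optimal and has the most clusters. A cluster with at least $2\ell$ points could be split after its $\ell$-th point at no cost, so (b) holds. If (c) failed, exchanging $u$ and $v$ would keep the colors in each cluster distinct. By (a) both points lie in both intervals, and the exchange would increase the maximized sum. □

By (c), the points of each color appear in the clusters in their left-to-right order. The unions $\mathcal C_1\cup\dots\cup\mathcal C_j$ are therefore subproblems of the dynamic program in [1]. We show that they have short descriptions.

Let $0\le p\le n$, and let $M$ be a set of points of distinct colors, called *marks*. Define $U(p,M)$ color by color. For a color without a mark, take its points $\le p$. For a color with a mark $u>p$, take its points $\le u$. For a color with a mark $v\le p$, take its points $<v$.

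**Lemma 2.** For the solution of Lemma 1 and $0<j<k$, the set $U=\mathcal C_1\cup\dots\cup\mathcal C_j$ equals some $U(p,M)$ with $|M|\le8\ell$ and all marks positioned in $[a_{j+1},b_j]$.

**Proof.** Call a color *ahead* of $p$ if $U$ contains a point $u>p$ of that color, and *behind* $p$ if $U$ misses a point $v\le p$ of that color. No color is both. Let $x(p)$ and $y(p)$ count the two kinds, and choose one witnessing point for each such color.

Lemma 1(c) applies to every pair of witnesses $u,v$. By (b), the cluster of a witness contains at most $2\ell-2$ other colors. Hence $x(p)y(p)\le(2\ell-2)(x(p)+y(p))$, and so $\min(x(p),y(p))\le4\ell-4$.

Let $v_0$ be the first point outside $U$ and $u_0$ the last point in $U$. Take the least $p\ge v_0-1$ with $x(p)\le4\ell-4$. Then $p\le u_0$. If $p=v_0-1$ then $y(p)=0$, and otherwise $y(p)\le y(p-1)+1\le4\ell-3$.

Mark the last point in $U$ of each color ahead, and the first point outside $U$ of each color behind. Then $U=U(p,M)$. Every mark $u$ satisfies $v_0\le u\le u_0$, so it lies in $[a_{j+1},b_j]$. □

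The next lemma is the flow test of [5], stated for intervals.

**Lemma 3.** Given a set of points and a list of intervals, one can find in polynomial time a clustering with exactly one cluster assigned to and contained in each interval, if one exists.

**Proof.** The source sends exactly one unit to each point $u$. There is an arc from $u$ to a node $(j,col(u))$ whenever the $j$-th interval contains $u$. Each node $(j,c)$ has an arc of capacity 1 to a node $j$, which must send at least $\ell$ units to the sink. Integral feasible flows correspond to the required clusterings. □

We now have two exact methods. The first forms a graph on $\emptyset$, $C$ and the $n^{O(\ell)}$ sets $U(p,M)$ with $|M|\le8\ell$. It has an arc from $U$ to $U'\supset U$ whenever $U'\setminus U$ is a cluster, weighted by its diameter. By Lemma 2, a bottleneck or shortest path from $\emptyset$ to $C$ is an optimal solution. The second method applies Lemma 3 to every list of at most $n/\ell$ intervals with endpoints in $C$. We use whichever is faster.

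**Theorem 1.** Both versions on the line can be solved exactly in $n^{O(\min(\ell,\,n/\ell))}$ time, and hence in $2^{O(\sqrt n\log n)}$ time.

Next we remove the logarithm for approximate min-max clustering. The idea is to store subproblems only where the points are sparse, and to guess the intervals where they are dense.

Let $r=\lceil1/\varepsilon\rceil$. We try every positive distance between two points as the optimal cost $D$. To cover optimal cost 0, we also try a positive $D$ smaller than half of every positive distance.

Divide the line into *cells* $[hD,(h+1)D)$, $h\in\mathbb Z$. The *load* of cell $h$ is the number of points in $[hD,(h+2)D)$, so the loads sum to $2n$. A cell is *light* if its load is at most $n/\ell$, and *heavy* otherwise. Fewer than $2\ell$ cells are heavy. The *grid intervals* of cell $h$ are
$$[\,hD+iD/r,\ (h+1)D+(i+1)D/r\,],\qquad 0\le i<r.$$
Each has length at most $(1+1/r)D$. A *pattern* is a multiset of at most $n/\ell$ grid intervals, taken from the heavy cells and at most one light cell of positive load.

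**Algorithm 1** approximate ℓ-diversity clustering

```
for each candidate D do
  if ℓ > √n then
    apply Lemma 3 to C and each multiset of at most n/ℓ
      grid intervals from cells of load at least ℓ
  else
    let F consist of ∅, C and all sets U(p,M) with
      |M| ≤ 8ℓ and M inside one light cell
    for all U ⊂ U' in F and all patterns do
      if Lemma 3 clusters U' \ U with the pattern then
        add an arc from U to U'
    if there is a path from ∅ to C then
      combine the clusterings along it
return the cheapest clustering found
```

For correctness, take the right $D$ and the solution of Lemma 1. Say that $\mathcal C_j$ *starts* in the cell containing $a_j$. This cell has load at least $\ell$, and one of its grid intervals contains $\mathcal C_j$. That settles the case $\ell>\sqrt n$.

For the other case, let $U_h$ be the union of the clusters starting before cell $h$. Unless $U_h$ is $\emptyset$ or $C$, it is a union $\mathcal C_1\cup\dots\cup\mathcal C_j$ with $a_j<hD\le a_{j+1}$, and Lemma 2 puts its marks in cell $h$. So $U_h\in F$ whenever $h$ is light. For consecutive light cells $h<h'$, the clusters of $U_{h'}\setminus U_h$ start in $h$ or in heavy cells, so they fit a pattern. These sets give a path from $\emptyset$ to $C$.

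We turn to the running time. Put $\kappa=\lfloor n/\ell\rfloor$. There are $\binom{\kappa+G}{G}$ multisets of size at most $\kappa$ over $G$ elements. The same number bounds the subsets of size at most $G$ of a $\kappa$-element set.

If $\ell>\sqrt n$, we use it with $G\le2rn/\ell$ and get $2^{O(rn/\ell)}$. If $\ell\le\sqrt n$, we use it with $G=8\ell$ for the marks and $G=2r\ell$ for the patterns. In both uses
$$\binom{\kappa+G}{G}\le\bigl(e(1+\kappa/G)\bigr)^G\le(2en/\ell^2)^G.$$
The choices of $p$ and of the light cell add a polynomial factor. Since $\ell\log(2n/\ell^2)=O(\sqrt n)$, we obtain the following.

**Theorem 2.** For $0<\varepsilon\le1$, the min-max version on the line can be approximated within $1+\varepsilon$ in $(2n/\ell^2)^{O(\ell/\varepsilon)}$ time if $\ell\le\sqrt n$, and in $2^{O(n/(\varepsilon\ell))}$ time otherwise. Both bounds are $2^{O(\sqrt n/\varepsilon)}$.

## 3 Our lower bounds

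ETH asserts that, for some $\delta>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in $O(2^{\delta\nu})$ time. By the sparsification lemma [4], it excludes $2^{o(N)}$ time for inputs with at most $N$ variables and $N$ clauses.

The same holds for 1-in-3 SAT [7], in which each clause needs exactly one true literal. Indeed, the standard reduction replaces $x\vee y\vee z$ by $(\neg x,p,q)$, $(q,y,r)$, $(r,s,\neg z)$, with new variables $p,q,r,s$. From now on $\varphi$ is a 1-in-3 formula with at most $N$ variables and $N$ clauses.

An instance is *tight with $K$ clusters* if $n=\ell K$ and its largest color class has $K$ points. It is feasible, since we can sort the points by color and deal them cyclically into $K$ clusters. Every solution has exactly $K$ clusters of exactly $\ell$ points.

We give two reductions to tight instances. Both have an integer parameter $1\le b\le N$ and take time polynomial in $N$ and $2^b$. Both divide the variables of $\varphi$ into groups of at most $b$ and regard an assignment to a group as an integer in $\{0,\dots,d\}$, where $d=2^b-1$. The first stores this integer in the position of a cluster, and the second stores it in a color.

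### 3.1 Few clusters

We begin by packing clauses into digits, a standard device in lower bounds for subset sum and integer programming (see, e.g., [2]).

**Lemma 4.** One can construct a system
$$\sum_{j=1}^V f_{ij}(x_j)=t_i\quad(1\le i\le E),\qquad x_j\in\{0,\dots,d\},$$
that is solvable if and only if $\varphi$ is satisfiable, with the following properties.

(a) Each $f_{ij}$ is integer-valued and nondecreasing, with $f_{ij}(0)=0$. For each $j$, some $f_{ij}$ is the identity.

(b) $V,E=O(N/b)$.

(c) The numbers $w_i=\sum_jf_{ij}(d)$ satisfy $0\le t_i\le w_i$, and $w=\sum_iw_i=O(N8^b)$.

**Proof.** Give each group two unknowns $x,\bar x$ and the equation $x+\bar x=d$. The truth value of a literal of that group is a function $\lambda(x)\in\{0,1\}$, and
$$\lambda(x)=\bigl(\lambda(x)-\lambda(0)+x\bigr)+\bar x-\bigl(d-\lambda(0)\bigr).$$
The first two terms are nondecreasing in $x$ and $\bar x$, respectively, and vanish at 0. So each clause becomes an equation of the required form. Its right side is $1+\sum_\lambda(d-\lambda(0))$, summed over its three literals. The maximum of its left side lies between $\sum_\lambda(2d-\lambda(0))$ and $6\cdot2^b$.

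Divide the clauses into batches of at most $b$, and add the equations of each batch with weights $1,4,\dots,4^{b-1}$. A clause has between 0 and 3 true literals, so by uniqueness of base-4 expansions the sum is equivalent to its summands. The bounds follow. □

**Lemma 5.** One can construct a tight instance with $K=O(N/b)$ clusters, $\ell=O(N8^b)$ and $m\le2\ell$ for which the following are equivalent:

(i) $\varphi$ is satisfiable;

(ii) the min-max optimum is at most $5d$;

(iii) the min-sum optimum is at most $4dK+dV$.

**Proof.** Set $K=2E+V$, $\ell=w+2$ and $q_u=4du$. For $1\le u\le K$, *slot* $u$ is the interval $[q_u,q_{u+1}]$. Its *windows* are
$$W_u(x)=[\,q_u-d+x,\ q_{u+1}+x\,],\qquad x\in\{0,\dots,d\}.$$
The unknown $x_j$ has the *middle slot* $E+j$. Equation $i$ has the *left slot* $E+1-i$ and the *right slot* $E+V+i$. There are three kinds of points.

- *Anchors.* One color has points at $q_1,\dots,q_K$, and another has points at $q_2,\dots,q_{K+1}$.
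- *Chains.* For all $i,j$ and $1\le\theta\le d$, create $f_{ij}(\theta)-f_{ij}(\theta-1)$ colors, called chains of type $(i,j,\theta)$. Each has one point *near* $q_v$ for every $v$ with $E+1-i<v\le E+V+i$. With $u=E+j$, the point near $q_u$ is at $q_u-d+\theta-1$, and the point near $q_{u+1}$ is at $q_{u+1}+\theta$. The others are exactly at $q_v$.
- *Fillers.* Let $s_i=w_1+\dots+w_{i-1}$. Put $s_i+t_i$ points at the center of the right slot of equation $i$, and $s_i+w_i-t_i$ at the center of its left slot. Within a slot they have distinct colors, taken from a common pool of $w$ new colors.

Equation $i$ has $w_i$ chains, each with $V+2i-1$ points. Since $\sum_is_i=\sum_i(E-i)w_i$, the number of points is
$$2K+\sum_iw_i(V+2i-1)+\sum_i(2s_i+w_i)=\ell K.$$
No color has more than $K$ points, so the instance is tight.

Given values $x_j$, call a chain of type $(i,j,\theta)$ *on* if $x_j\ge\theta$, and *off* otherwise. Equation $i$ then has $e_i=\sum_jf_{ij}(x_j)$ chains on. With $u=E+j$, the window $W_u(x_j)$ contains exactly one point of such a chain. It is the point near $q_{u+1}$ if the chain is on, and the point near $q_u$ if it is off.

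*(i) implies (ii) and (iii).* Take a solution of the system. Give cluster $u$ the $u$-th point of each anchor color and the fillers of slot $u$. Give a chain point near $q_v$ to cluster $v-1$ if the chain is on, and to cluster $v$ if it is off. Then cluster $E+j$ lies in $W_{E+j}(x_j)$, and each left or right cluster lies in its slot. Both cost bounds follow.

It remains to count the points. Each middle cluster receives all $w$ chain colors. The right cluster of equation $i$ receives $w-s_i-w_i$ points from chains of later equations, $w_i-t_i$ from its own chains, and $s_i+t_i$ fillers. These total $w$. The left cluster is symmetric. With the anchors, every cluster has $\ell$ points.

*(ii) or (iii) implies (i).* Take the optimal solution of Lemma 1 for the relevant version. Every cluster has both anchor colors, so by Lemma 1(c) cluster $u$ has points at $q_u$ and $q_{u+1}$. Its diameter is therefore at least $4d$.

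A middle cluster $u=E+j$ has diameter at least $5d$. If it contains a filler, its diameter is even at least $6d$. Otherwise it contains every chain color. Let its rightmost position be $q_{u+1}+x$. If $x\ge d$ we are done. If $x<d$, a chain of some type $(i,j,x+1)$ exists by Lemma 4(a), and its point in the cluster lies at or left of $q_u-d+x$.

It follows that under (iii), as under (ii), every diameter is at most $5d$. So every cluster lies in a window of its slot, and we choose $x_j$ so that cluster $E+j$ lies in $W_{E+j}(x_j)$. Fillers stay in their own slots, and a point near $q_v$ belongs to cluster $v-1$ or $v$. Every middle cluster contains every chain color.

Consider an on chain of type $(i,j,\theta)$. Cluster $E+j$ takes its point near $q_{E+j+1}$. By induction, each later middle cluster $v$ takes its point near $q_{v+1}$. So the chain has at most $i-1$ points in right clusters. An off chain of equation $i$ has at most $i$. Counting the points in the right clusters of equations $1,\dots,h$ gives
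$$h\ell\le2h+\sum_{i\le h}(s_i+t_i)+\sum_{i\le h}(iw_i-e_i)+h\sum_{i>h}w_i=h\ell+\sum_{i\le h}(t_i-e_i).$$

On the left side, the same argument applies with on and off exchanged, and gives $\sum_{i\le h}\bigl((w_i-t_i)-(w_i-e_i)\bigr)\ge0$. Thus $\sum_{i\le h}e_i=\sum_{i\le h}t_i$ for every $h$, and the $x_j$ solve the system. □

### 3.2 Few colors

In a tight instance with $m=\ell+1$, each cluster lacks exactly one color. We use the number of clusters lacking a color as a counter.

A *counter system* consists of $m$ colors, times $0,\dots,L$, and the following data.

- Each time $i\ge1$ has a set $F_i$ of at least two *free* colors. Some color is never free.
- Each time $i\ge0$ has a set $T_i$ of at least two *tested* colors, with integer offsets $a_{c,i}$. Consecutive sets $T_i$ are disjoint, and the offsets at times 0 and $L$ are zero.

A *run* is a sequence of vectors $\rho(0),\dots,\rho(L)\in\mathbb Z^m$ with $\rho(0)=\rho(L)=0$ such that, writing $\xi(i)=\sum_c\rho_c(i)$,
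$$\rho_c(i)\ge\rho_c(i-1)\quad(i\ge1,\ c\notin F_i),\qquad \rho_c(i)=\xi(i)+a_{c,i}\quad(c\in T_i).$$
It is *$B$-bounded* if all $|\rho_c(i)|$ and $|\xi(i)|$ are at most $B$.

**Lemma 6.** Given a counter system and a positive integer $B\ge\max|a_{c,i}|$, one can construct a tight instance with $\ell=m-1$ and $K=4B\sum_i|F_i|$ clusters, in which every cluster has a positive integer diameter. If a $B$-bounded run exists, then some clustering has all diameters 1. If such a clustering exists, then a run exists.

**Proof.** Define
$$Z_c^0(i)=4B\,|\{j\le i:c\in F_j\}|,\qquad Y_c^0(i)=\sum_{c'\ne c}Z_{c'}^0(i).$$
Each $Y_c^0$ grows by at least $4B$ per step.

We specify the number $A_c(i)$ of points of color $c$ at positions $0,\dots,i$. Set $A_c(-1)=0$ and $A_c(L)=Y_c^0(L)$. For $c\in T_i$, set $A_c(i-1)=A_c(i)=Y_c^0(i)-a_{c,i}$. Set each remaining $A_c(i)$ to $Y_c^0(i)+2B$. The conditions on the $T_i$ make these assignments consistent.

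For $0<i<L$ and $c\notin T_i$ we have
$$A_c(i-1)\le Y_c^0(i)-2B,\qquad A_c(i)\ge Y_c^0(i)+2B.\tag{1}$$
For $i\in\{0,L\}$ we have $A_c(i-1)\le Y_c^0(i)\le A_c(i)$. Hence $A_c$ is nondecreasing and defines a point set.

There are $(m-1)K$ points. No color has more than $K$ points, and a color that is never free has exactly $K$. So the instance is tight. Position $i$ lacks the colors of $T_i$, so no cluster lies at a single position.

Suppose a clustering has all diameters 1. Let $Z_c(i)$ count the clusters inside $[0,i]$ that lack $c$. The clusters inside $[0,i]$ contain $Y_c(i)=\sum_{c'\ne c}Z_{c'}(i)$ points of color $c$, and they include all points left of position $i$. Thus
$$A_c(i-1)\le Y_c(i)\le A_c(i).\tag{2}$$
Put $\rho=Z-Z^0$, so that $Y_c=Y_c^0+\xi-\rho_c$. Then $\rho$ vanishes at times 0 and $L$, and $\rho_c$ can decrease only when $c$ is free. For $c\in T_i$, (2) is exactly the test equation. So $\rho$ is a run.

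Conversely, take a $B$-bounded run, and put $Z=Z^0+\rho$ and $Y_c=Y_c^0+\xi-\rho_c$. Each $Z_c$ is nondecreasing. Inequality (2) holds by (1), the test equations and the values at times 0 and $L$.

For each $i\ge1$ and each $c$, form $Z_c(i)-Z_c(i-1)$ clusters lacking only $c$. Together, the clusters of step $i$ need $Y_c(i)-Y_c(i-1)$ points of color $c$. Give them the points of ranks $Y_c(i-1)+1,\dots,Y_c(i)$ in that color. By (2) these lie at positions $i-1$ and $i$. Every point is used exactly once. □

A counter may increase when we want it to stay fixed. To prevent this we pair it with a complementary counter, a familiar idea from vector addition systems [6].

**Lemma 7.** One can construct a counter system with $m=O(N/b)$, $L=O(Nb)$, $|F_i|\le6$ and $|a_{c,i}|\le2$ that has a $(5\cdot2^b)$-bounded run if $\varphi$ is satisfiable, and no run otherwise.

**Proof.** We first write a straight-line program on integer variables, all initially 0. A *guess* gives one variable an arbitrary value. A *check* requires that a sum of at most four terms $\pm v$ be at most a constant $a$, where $|a|\le2$. An equation is two checks.

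The program guesses one integer $g$ for each group of variables of $\varphi$. To read bit $p\ge0$ of $g$ into a variable $\beta$, it guesses $y$ and checks $y=g$. It then repeats the following $p+1$ times:

> guess $y'$ and $\beta$; check $0\le y-y'-y'\le1$ and $\beta=y-y'-y'$; exchange the names $y$ and $y'$.

This forces $\beta=\lfloor g/2^p\rfloor\bmod2$. For each clause, the program reads the three relevant bits into $\beta_1,\beta_2,\beta_3$ and checks the clause equation. At the end it guesses every variable again.

The program has $O(N/b)$ variables and $O(Nb)$ instructions. Any execution that passes all checks gives a satisfying assignment. If $\varphi$ is satisfiable, some such execution uses only values in $\{0,\dots,d\}$ and ends with all variables 0.

The counter system has colors $v^+,v^-$ for each variable $v$, four *helpers* $h_1,\dots,h_4$, two colors $f,f'$ that are always free, and three colors $o,o',z$ that are never free. The last three counters are identically 0 in every run. We test $o$ and $o'$ with offset 0 at all even times, so $\xi=0$ at those times. Write $S(i)=\sum_v(\rho_{v^+}(i)+\rho_{v^-}(i))$. We use two further kinds of tests.

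- *Equating* some colors at an odd time means testing them with offset 0. This makes their counters equal.
- A *sum test for $a$* at an even time tests $f$ with offset $-a$ and $f'$ with offset 0. This forces $S+\sum_p\rho_{h_p}=a$.

Each instruction becomes a block of consecutive times, numbered from 1 within the block. Colors are free or tested only as stated.

- A check with bound $a$ takes 8 times. Represent its terms by colors $c_1,\dots,c_4$, using $v^\pm$ for $\pm v$ and $z$ for a missing term. The helpers are free at time 1. At time $2p-1$, for $p=1,\dots,4$, equate $h_p$ and $c_p$. At time 8 make a sum test for $a$.
- A guess of $v$ takes 12 times. The first 8 perform the check $v-v\le0$. The helpers are free at time 9, and are all equated with $z$ at times 9 and 11. At time 10 the colors $v^+,v^-$ are free, and there is a sum test for 0.

The colors tested at odd times differ from those tested at even times, so this is a counter system.

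Take an execution with values in $\{0,\dots,d\}$ that passes all checks and ends at 0. Let $\rho_{v^\pm}$ be $\pm$ the current value of $v$. In a check, set $\rho_{h_p}=\rho_{c_p}$ at time 1, and increase $\rho_{h_1}$ by the slack of the inequality at time 8. In a guess, reset the helpers to 0 at time 9. Keep $\rho_{f'}=0$. Choose $\rho_f$ so that $\xi$ is 0 at even times and is the common tested value at odd times. This is a $(5\cdot2^b)$-bounded run.

Conversely, take any run. At time 10 of a guess the helpers are 0, since they are 0 at times 9 and 11 and cannot decrease in between. So $S=0$ at that time. As $S$ cannot decrease at any other time, $S\ge0$ throughout.

Consider a check occupying times $\sigma+1,\dots,\sigma+8$. Monotonicity and the equality tests give
$$\sum_p\rho_{c_p}(\sigma)\le\sum_p\rho_{h_p}(\sigma+8)=a-S(\sigma+8)\le a.\tag{3}$$
In particular, $\rho_{v^+}+\rho_{v^-}\le0$ just before every guess of $v$. This sum is also 0 at time $L$, and it can decrease only inside a guess of $v$. So it is at most 0 at every block boundary. Since $S\ge0$, it is exactly 0 at every block boundary, for every $v$.

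In a block other than a guess of $v$, neither $\rho_{v^+}$ nor $\rho_{v^-}$ decreases, so both are constant. The values $\rho_{v^+}$ at the block boundaries therefore form an execution of the program. By (3) it passes all checks. □

Lemmas 6 and 7 give a tight instance with $m=\ell+1=O(N/b)$ and $K=O(Nb2^b)=O(N8^b)$. If $\varphi$ is satisfiable, its min-max optimum is 1 and its min-sum optimum is $K$. Otherwise they are at least 2 and $K+1$.

### 3.3 Choosing the parameters

**Lemma 8.** Take a tight instance with parameter $\ell_0$ and $K_0$ clusters, and let $\ell\ge\ell_0$ and $K\ge K_0$. It can be extended to an instance with parameter $\ell$ and $\ell K$ points that has the same two optima and exactly $\ell-\ell_0$ more colors.

**Proof.** Add $\ell-\ell_0$ copies, in new colors, of a color class with $K_0$ points. The instance stays tight, and every cluster contains every new color. Deleting the copies from a solution, or placing each copy with its original, does not increase any diameter. So both optima are unchanged.

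Next choose $\ell$ colors and put $K-K_0$ points of each at one position, whose distance from the old points exceeds $K_0$ times their diameter. These points can be clustered at cost 0, and no optimal solution mixes them with old points. □

Fix $\gamma$, put $\eta=\min(\gamma,1-\gamma)$, and let $c$ bound the hidden constants in both reductions. Let $t$ be the least integer with $t^\eta\ge cN/b$. We pad to $\ell=\lceil t^\gamma\rceil$ and $K=\lceil t^{1-\gamma}\rceil$. Then $t\le n\le4t$, so the result is a γ-instance, and $n$ is polynomial in $N$. We use two choices of $b$.

First let $\gamma\ne1/2$. Choose a rational $\mu>0$ with $1+3\mu<(1-\eta)/\eta$, and set $b=\lceil\mu\log_2N\rceil$. For large $N$,
$$t^{1-\eta}\ge(cN/b)^{(1-\eta)/\eta}\ge cN8^b.$$
So Lemma 8 applies to the instance of Section 3.2 if $\gamma<1/2$, and to that of Section 3.1 if $\gamma>1/2$. In both cases $n^\eta\log n=O(N)$.

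Second let $\gamma\ge1/2$, and set $b=1$. The instance of Section 3.2 has $\ell_0,K_0=O(N)$. For $c$ large enough, Lemma 8 applies because $t^\gamma\ge t^{1-\gamma}\ge cN$. Here $n^{1-\gamma}=O(N)$.

These reductions take time polynomial in $N$. So an algorithm violating any part of the next theorem would decide $\varphi$ in $2^{o(N)}$ time.

**Theorem 3.** Assume ETH, and fix a rational $0<\gamma<1$ and a ratio $1\le\alpha<2$. The following hold for γ-instances on the line.

(a) If $\gamma<1/2$, no $2^{o(n^\gamma\log n)}$ time algorithm approximates the min-max version within $\alpha$ or solves the min-sum version exactly, even when $m=\ell+1$.

(b) If $\gamma\ge1/2$, no $2^{o(n^{1-\gamma})}$ time algorithm does either of these, even when $m=\ell+1$.

(c) If $\gamma>1/2$, no $2^{o(n^{1-\gamma}\log n)}$ time algorithm solves either version exactly, even when $m\le2\ell$.

The hard instances have integer coordinates. A sufficiently small perturbation therefore gives the same bounds for points at pairwise distinct positions.

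## 4 Conclusion

Both versions of ℓ-diversity clustering on the line can be solved in subexponential time for any number of colors. Under ETH, approximating the min-max version within a fixed ratio in $(1,2)$ takes $2^{\Theta(\sqrt n)}$ time. Under the same hypothesis, exact clustering takes $n^{\Theta(\min(\ell,\,n/\ell))}$ time on γ-instances with $\gamma\ne1/2$.

For exact clustering with $\ell=\Theta(\sqrt n)$, the exponent remains undetermined between $\sqrt n$ and $\sqrt n\log n$.
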